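# Online Budgeted Allocation with One Pending Keyword per Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Budgeted Allocation with $n$ bidders and arbitrary bids when the algorithm may keep a bounded number of keywords waiting in a buffer. We give a deterministic $e/(e-1)$-competitive algorithm whose buffer holds $n-1$ keywords. Without a buffer this ratio is known to be impossible, even with randomization, and as $n$ grows no buffer size improves on it. We also show that our buffer size is optimal, up to lower-order terms, for deterministic algorithms: the ratio $e/(e-1)$ requires a buffer of size $n-O(n^{9/10})$, even if every keyword has a single price. Randomized algorithms need a buffer of size $\Omega(n)$.

## 1 Introduction

*Online Budgeted Allocation*, also called AdWords, is the model of sponsored search studied by Mehta et al. [1]. There are $n$ bidders, and bidder $i$ has a known budget $B_i>0$. Keywords arrive in sequence. When keyword $j$ arrives, the algorithm learns the bids $b_{ij}\ge 0$ and gives $j$ to at most one bidder. Each bidder pays the sum of its winning bids or its budget, whichever is smaller, and the profit ALG is the total payment. Lowering a bid to the budget changes no payment, so we always take $b_{ij}\le B_i$. An algorithm is $c$-competitive if its expected profit is always at least $\mathrm{OPT}/c$, where OPT is the best profit in hindsight.

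As the bids become small relative to the budgets, the optimal ratio tends to $e/(e-1)\approx 1.582$ [1, 2]. Arbitrary bids are harder. The greedy algorithm is 2-competitive [3], which is the best deterministic ratio. A sequence of randomized algorithms [4–6] has reached $1/0.530\approx 1.887$, and Panigrahi and Zhang [7] recently proved that no randomized algorithm attains $e/(e-1)$.

Divisible keywords can be allocated with ratio $e/(e-1)$ whatever the bids, so the difficulty lies in the keywords that one would like to split. In their work on the offline problem, Azar, Birnbaum, Karlin, Mathieu and Nguyen [8, Lemma 1] showed that *every* fractional allocation, optimal or not, can be replaced by one that is supported on a forest and is no less profitable. A forest splits at most $n-1$ keywords, however long the input is. This suggests a question that appears not to have been asked:

*Can the small-bids assumption be dropped if the algorithm may leave $n-1$ keywords undecided? Are that many needed?*

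Formally, an algorithm with a *buffer of size $k$* may, after each arrival, irrevocably allocate or discard any of the keywords that are waiting. At most $k$ may still be waiting when the next keyword arrives. When the input ends, the algorithm allocates those that remain. There is no limit on how long an individual keyword waits.

One could maintain a fractional solution on a forest and round it at the end. But rounding can cost a factor of $4/3$ [9, 10], and the product $\frac43\cdot\frac{e}{e-1}\approx 2.11$ is worse than the greedy ratio. We show that the second loss can be avoided entirely.

### 1.1 Our Results

We give a deterministic $e/(e-1)$-competitive algorithm for arbitrary bids with a buffer of size $n-1$ (Section 2). Its guarantee holds against the natural linear program, of which it earns a $1-1/e\approx0.632$ fraction. Without a buffer, no randomized algorithm can guarantee more than $0.612$ of this benchmark [11].

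For $k<n$, we give a deterministic algorithm with a buffer of size $k$ that earns a $(1-\frac1e)(1-\frac{n-k}{k+1})$ fraction of the optimum (Section 3).

We then prove three lower bounds (Section 4). The first two hold in the *uniform* version of [8], where keyword $j$ has a price $b_j$ and $b_{ij}\in\{0,b_j\}$, even when no bid exceeds the smallest budget.

- With any buffer size, no randomized algorithm guarantees more than a $1-1/e+3/n$ fraction.
- With a buffer of size $(1-\eta)n$, for fixed $\eta>0$ and large $n$, no deterministic algorithm guarantees more than a $1-1/e-\Omega(\eta^9)$ fraction.
- A randomized $e/(e-1)$-competitive algorithm needs a buffer of size $\Omega(n)$. This is a short consequence of [7].

Together, these results show that *the best deterministic ratio with a buffer of size $k(n)$ tends to $e/(e-1)$ if and only if $\liminf k(n)/n\ge1$.* We do not determine the corresponding constant for randomized algorithms.

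### 1.2 Related Work

Buffers of size linear in the number of machines have been studied for makespan scheduling by Englert, Özmen and Westermann [12] and for max-min allocation by Epstein, Levin and van Stee [13]. Amanatidis et al. [14] use buffers in online fair division. For unweighted matching, Goel, Kapralov and Khanna [15] obtain the ratio $e/(e-1)$ deterministically in a streaming model that stores a sparse subgraph. Kozik and Matecki [16] study another form of deferral, in which an arriving vertex reserves a set of partners. We know of no earlier result on Budgeted Allocation with a buffer.

Our algorithms use the discount function of Mehta et al. [1] and a dual-fitting analysis in the style of Buchbinder et al. [2]. The closest technique is the offline primal-dual algorithm of Chakrabarty and Goel [9]. It lowers discount factors and moves keywords until each bidder's load lies in a window determined by its factor. Their algorithm may move any keyword at any time, whereas ours can move only one keyword per bidder. We find these moves with a multiplicative form of the Hungarian method [17].

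Our lower bounds start from the triangular instance of Karp, Vazirani and Vazirani [18], and Lemma 7 is a form of its standard analysis (see also [7, Appendix A]). The construction that locates the deterministic threshold at $n$ is new, and does not use the hard instance of [7].

## 2 The $e/(e-1)$-Competitive Algorithm

This section presents the algorithm for a buffer of size $n-1$. In running times, an arithmetic operation on reals or an evaluation of the exponential function counts as one step.

### 2.1 High-level Idea

Our benchmark is

$$\mathrm{LP}=\max\sum_{i,j}b_{ij}x_{ij}\quad\text{s.t.}\quad\begin{cases}\sum_j b_{ij}x_{ij}\le B_i&\forall i\\ \sum_i x_{ij}\le 1&\forall j\\ x_{ij}\ge0&\forall i,j,\end{cases}$$

which is at least OPT. Let $\Gamma=1-1/e$ and $w(x)=\max(0,1-e^{x-1})$. The function $w$ is non-increasing, $w(0)=\Gamma$, and integration gives

$$\Gamma-w(x)+\int_0^x w(y)\,dy=\min(x,1)\qquad\text{for all }x\ge0.\tag{1}$$

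Write $\beta_{ij}=b_{ij}/B_i\in[0,1]$. A keyword is *committed* once it is irrevocably allocated. Let $c_i$ be the sum of $\beta_{ij}$ over the keywords committed to $i$.

Each keyword in the buffer is tentatively *held* by a bidder, and each bidder holds at most one. A bidder $i$ that holds a keyword $h_i$ is a *holder*, and we put $\ell_i=c_i+\beta_{ih_i}$. Any other bidder is *empty*, and we put $\ell_i=c_i$. When the input ends, each held keyword goes to its holder, so $\mathrm{ALG}=\sum_iB_i\min(\ell_i,1)$.

Each bidder also has a *factor* $\omega_i\ge0$, which starts at $\Gamma$ and never increases. Its *offer* for keyword $j$ is $b_{ij}\omega_i$. The edge $\{i,j\}$ is *tight* if no bidder offers more for $j$ than $i$ does. Committing $j$ to $i$ is *justified* if, just before the commitment, $\{i,j\}$ is tight and

$$\omega_i\le w(c_i+\beta_{ij}).$$

In words, a bidder must win the keyword at the factor it would have *after* receiving it. For small bids this hardly differs from the usual rule. For large bids there is a danger: a bidder may lower its factor in order to take a keyword and then be outbid, which leaves it with a low factor and no profit to account for it. The following lemma shows that this is the only source of loss.

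**Lemma 1.** *Suppose that every commitment made before the input ends is justified, and that at the end all other keywords are held along tight edges, at most one per bidder. Then, in the final state,*

$$\Gamma\cdot\mathrm{LP}\le\mathrm{ALG}+\sum_iB_i\max\bigl(0,\,w(\ell_i)-\omega_i\bigr).$$

*Proof.* For a committed keyword $j$, let $\pi_j$ be the winning offer at the time of commitment. For a held keyword, let $\pi_j$ be the final offer of its holder. Factors never increase, so the final factors satisfy $b_{ij}\omega_i\le\pi_j$ for all $i,j$. Since also $\omega_i\le\Gamma$, every feasible $\mathbf x$ satisfies

$$\Gamma\sum_{i,j}b_{ij}x_{ij}=\sum_{i,j}(\Gamma-\omega_i)b_{ij}x_{ij}+\sum_{i,j}\omega_ib_{ij}x_{ij}\le\sum_i(\Gamma-\omega_i)B_i+\sum_j\pi_j.$$

Charge each $\pi_j$ to the bidder that receives $j$. A justified commitment that raises $c_i$ from $c$ to $c+\beta$ has $\pi_j\le B_i\beta\,w(c+\beta)\le B_i\int_c^{c+\beta}w$. Hence the share of bidder $i$ in the right-hand side, divided by $B_i$, is at most

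$$\Gamma-\omega_i+\int_0^{c_i}w+(\ell_i-c_i)\omega_i .$$

This equals

$$\Bigl[\Gamma-w(\ell_i)+\int_0^{c_i}w+(\ell_i-c_i)w(\ell_i)\Bigr]+\bigl(1-(\ell_i-c_i)\bigr)\bigl(w(\ell_i)-\omega_i\bigr).$$

The bracket is at most $\min(\ell_i,1)$, by (1) and the monotonicity of $w$. The last term is at most $\max(0,w(\ell_i)-\omega_i)$, because $0\le\ell_i-c_i\le1$. □

Our algorithm avoids the loss by letting a bidder lower its factor when it is the top bidder on *two* keywords, and only as far as the smaller of its two bids warrants. If one of the two is taken away, the other still accounts for the lower factor. If neither is taken away, the one with the smaller bid can be committed.

### 2.2 The Algorithm

Algorithm 1 passes each new keyword to a subroutine, Search, which is described in Section 2.3.

**Theorem 2.** *Algorithm 1 is deterministic, uses a buffer of size $n-1$, takes $O(n^3)$ steps per keyword, and earns at least $(1-1/e)\mathrm{LP}$ for arbitrary bids $b_{ij}\le B_i$.*

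**Algorithm 1:** Budgeted Allocation with a buffer of size $n-1$

```
set ω_i = Γ for every bidder i.
for each arriving keyword j do
    Search(j);
    if all n bidders are holders then
        let i maximize θ_i = w(ℓ_i)/ω_i, where 0/0 = 1;
        multiply all n factors by θ_i;
        commit h_i to i;
    end
end
allocate each held keyword to its holder.
```

**Definition 3.** *A state is* settled *if*

- *(a) every holder $i$ has a tight edge to $h_i$,*
- *(b) $\omega_i\le w(c_i)$ for every bidder $i$, and*
- *(c) $\omega_i\ge w(\ell_i)$ for every bidder $i$.*

**Lemma 4.** *Suppose that Search is called in a settled state on a keyword $j_0$ that nobody holds. It takes $O(n^3)$ steps, increases no factor, and ends in a settled state. Either it makes one justified commitment and leaves the set of holders unchanged, or it makes no commitment and adds one holder. At the end, $j_0$ and all previously held keywords are held or committed.*

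*Proof of Theorem 2.* The initial state is settled. Suppose that the state is settled and has at most $n-1$ holders when a keyword arrives. By Lemma 4, it is settled after Search.

If there are now $n$ holders, then $\theta_i\le1$ by (c). Scaling all factors by $\theta_i$ preserves (a) and (b), and it preserves (c) because $\theta_i$ is the largest of the ratios. Afterwards $\omega_i=w(\ell_i)$. So committing $h_i$ is justified, and it leaves a settled state with $n-1$ holders.

Thus the buffer never overflows and the final state is settled. By (c), the sum in Lemma 1 vanishes. □

### 2.3 The Search Subroutine

*Search.* We grow a set $S$ of bidders and a set $K$ of keywords, starting from $S=\emptyset$ and $K=\{j_0\}$. Each bidder in $S$ has a *parent* keyword $p_i\in K$ and a *threshold* $\tau_i$. While $\omega_i>\tau_i$ for all $i\in S$, do the following.

1. If some bidder $i\notin S$ has a tight edge to some $j\in K$, add one such $i$ to $S$ and set $p_i=j$. If $i$ is empty, set $\tau_i=w(c_i)$. If $i$ is a holder, add $h_i$ to $K$ and set
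$$\tau_i=w\bigl(c_i+\min(\beta_{ip_i},\beta_{ih_i})\bigr).$$
2. Otherwise, scale down the factors of all bidders in $S$ by a common multiplier. Stop as soon as one of them reaches its threshold, or an edge between $K$ and a bidder outside $S$ becomes tight.

When the loop ends, choose $i^*\in S$ with $\omega_{i^*}\le\tau_{i^*}$. Every parent other than $j_0$ is held by a bidder that entered $S$ earlier. So there are distinct bidders $i^*=i_0,i_1,\dots,i_r$ with $p_{i_{t-1}}=h_{i_t}$ for $1\le t\le r$ and $p_{i_r}=j_0$. Move each keyword $p_{i_t}$ to bidder $i_t$.

Each of $i_1,\dots,i_r$ has exchanged one keyword for another, and $i^*$ has gained one. If $i^*$ was empty, it holds the new keyword. Otherwise it has two keywords. In that case we commit to $i^*$ the one on which it bids less, breaking ties arbitrarily, and it holds the other.

*Proof of Lemma 4.* Step 2 stops at a multiplier in $[0,1)$, since thresholds are non-negative. It is followed by Step 1 or by the end of the loop. Hence there are at most $2n$ iterations, and each takes $O(n^2)$ steps.

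For (a), consider an execution of Step 2. When it starts, all tight edges of keywords in $K$ lead to $S$. They remain tight, since offers from $S$ are scaled together and we stop before an outside offer overtakes them. A held keyword outside $K$ has its holder outside $S$. That holder's offer is unchanged and no other offer rises, so its edge also remains tight. Thus all edges $\{i,h_i\}$ and $\{i,p_i\}$ are tight when the loop ends, and (a) holds after the move.

For (b), note that only $c_{i^*}$ can change. If it does, its new value satisfies $w(c_{i^*})=\tau_{i^*}\ge\omega_{i^*}$. This also shows that the commitment is justified.

For (c), bidders outside $S$ are unaffected. A bidder that enters $S$ at or below its threshold ends the loop at once, and Step 2 takes no bidder below its threshold. So at the end, for every $i\in S$,

$$\omega_i\ge\tau_i,\quad\text{or}\quad i=i^*\text{ and }\omega_i\text{ has not changed during the call.}\tag{2}$$

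A bidder $i\in S\setminus\{i^*\}$ is a holder, since by (b) an empty bidder ends the loop on entering $S$. It finishes with its old keyword or with $p_i$, and in both cases $w(\ell_i)\le\tau_i\le\omega_i$. For $i^*$, the load $\ell_{i^*}$ grows by $\beta_{i^*p_{i^*}}$. The new value of $w(\ell_{i^*})$ is therefore at most both its old value and $\tau_{i^*}$, and (c) follows from (2). The remaining claims are immediate from the description of the move. □

## 3 An Algorithm for Smaller Buffers

With fewer than $n-1$ places, a bidder must sometimes give up its held keyword without getting another. We therefore let each empty bidder contribute up to an amount $\mu$ to the sum in Lemma 1. The algorithm raises $\mu$ only when the buffer overflows.

Call a state *$\mu$-settled* if it satisfies Definition 3, except that for an empty bidder condition (c) is weakened to

$$\omega_i\ge w(c_i)-\mu/B_i.$$

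Call a bidder *capped* if $\omega_i\le w(c_i)-\mu/B_i$. Algorithm 2 uses a modified Search, whose guarantee is Lemma 6 below.

**Algorithm 2:** Budgeted Allocation with a buffer of size $k<n$

```
set μ = 0, and set ω_i = Γ for every bidder i.
for each arriving keyword j do
    Search(j);
    while there are k+1 holders do
        let i be a holder minimizing d_i = B_i (w(c_i) − w(ℓ_i));
        set μ = max(μ, d_i);
        if ω_i = w(ℓ_i) then commit h_i to i;
        else take h_i away from i and call Search on it;
    end
end
allocate each held keyword to its holder.
```

**Theorem 5.** *For $0\le k<n$, Algorithm 2 is deterministic, uses a buffer of size $k$, takes $\mathrm{poly}(n)$ steps per keyword, and earns at least*

$$\Bigl(1-\frac1e\Bigr)\Bigl(1-\frac{n-k}{k+1}\Bigr)\mathrm{LP}.$$

*Proof.* We first check that the state is always $\mu$-settled. This property is preserved by raising $\mu$, by Search (Lemma 6), and by the commitment made when $\omega_i=w(\ell_i)$, which is justified. Just before $h_i$ is taken away from $i$, we have

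$$\omega_i>w(\ell_i)=w(c_i)-d_i/B_i\ge w(c_i)-\mu/B_i.\tag{3}$$

So that step preserves it too.

Next we bound the length of the while loop. Any commitment ends the loop with exactly $k$ holders. Until then, the values $c_i$ and the set of $k+1$ waiting keywords are fixed. So the $d_i$ range over at most $n(k+1)$ values, and $\mu$ increases at most that many times.

Consider an iteration that neither increases $\mu$ nor commits a keyword. By (3), the holder that it removes is not capped. By Lemma 6, the holder that it adds is capped. All other holders remain holders, and capped bidders remain capped. The number of capped holders therefore grows, which can happen at most $k+1$ times in a row. Hence the loop has $O(n^3)$ iterations.

It remains to bound the profit. If $\mu=0$ at the end, Lemma 1 gives $\mathrm{ALG}\ge\Gamma\cdot\mathrm{LP}$. Otherwise the while loop has been entered, and from then on each arrival ends with exactly $k$ holders. Only the $n-k$ empty bidders contribute to the sum in Lemma 1, so

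$$\Gamma\cdot\mathrm{LP}\le\mathrm{ALG}+(n-k)\mu.$$

When $\mu$ last increased, $k+1$ holders had $d_i\ge\mu$. Convexity of the exponential gives $\Gamma-w(x)\le\Gamma\min(x,1)$, so at that moment

$$(k+1)\mu\le\sum_iB_i\bigl(\Gamma-w(\ell_i)\bigr)\le\Gamma\sum_iB_i\min(\ell_i,1)\le\Gamma\cdot\mathrm{LP}.$$

The last inequality holds because the sum is the profit of a feasible allocation. Combining the two displays proves the theorem. □

### 3.1 The Modified Search Subroutine

*Search.* Only the treatment of empty bidders changes. An empty bidder that enters $S$ gets the threshold

$$\tau_i=\max\bigl(w(c_i+\beta_{ip_i}),\ w(c_i)-\mu/B_i\bigr).$$

If $i=i^*$ is empty, then we commit $p_i$ to it when $\omega_i\le w(c_i+\beta_{ip_i})$. Otherwise it holds $p_i$.

**Lemma 6.** *Lemma 4 holds for the modified Search with "$\mu$-settled" in place of "settled". Moreover, if a holder is added, then it is capped.*

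*Proof.* The arguments for the running time, for (a), for (2), and for the bidders that were holders at the start are unchanged. Let $i\in S$ be empty at the start. By (2), it ends with $\omega_i\ge w(c_i)-\mu/B_i$, and this remains true if $c_i$ increases. If $i\ne i^*$, it stays empty and there is nothing more to check.

Let $i=i^*$. If $p_i$ is committed, then the rule makes the commitment justified and ensures (b). Otherwise $\omega_i>w(c_i+\beta_{ip_i})$, which is (c) for the new holder. In this case $\omega_i\le\tau_i$ forces $\omega_i\le w(c_i)-\mu/B_i$, so $i$ is capped. □

## 4 Lower Bounds

Our first two lower bounds use *batches*. A batch of weight $y$ is a sequence of keywords of the same tiny price, with total price $y$, all wanted by the same bidders. A keyword is *late* if it is still in the buffer after the last keyword of its batch has been processed. Each batch has at most $k$ late keywords. The *load* of a bidder is the sum of its bids on the batch keywords that it receives and that are not late. Deleting the late keywords from an allocation lowers its profit by at most their total price.

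Take $N\ge3$ *large* bidders with budget $B$, all initially *active*, and let $A=\lfloor N/e\rfloor$. Between batches, the adversary *retires* active bidders one at a time until $A$ remain. A retired bidder wants no further keywords. For $A<a\le N$, let $y_a$ be the total load placed on the large bidders while exactly $a$ are active.

**Lemma 7.** *If each retirement removes an active bidder of least load, then the large bidders pay at most*

$$(\Gamma N+2)B+\sum_{a=A+1}^N(y_a-B)\Bigl(1-\frac Aa\Bigr)\tag{4}$$

*once late keywords are deleted. The same holds in expectation if each retirement removes a uniformly random active bidder.*

*Proof.* The average load of the active bidders rises by $y_a/a$ while $a$ are active. A retirement does not lower this average (in the random case, in expectation). So just after the last retirement, the $A$ survivors carry load at least $\sum_ay_aA/a$, and the retired bidders carry at most $\sum_ay_a(1-A/a)$. The survivors never pay more than $AB$ in total. Finally, $N\ge eA$ gives

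$$A+\sum_{a=A+1}^N\Bigl(1-\frac Aa\Bigr)\le N-A\ln\frac{N+1}{A+1}\le N-A+1\le\Gamma N+2.\qquad\square$$

A *regular step* is a batch of weight $B$, wanted by the active bidders, followed by one retirement. The *final step* is a batch of weight $AB$ wanted by the last $A$ active bidders.

**Theorem 8.** *For all $n\ge3$ and $k$, every randomized algorithm with a buffer of size $k$ has $\mathbb E[\mathrm{ALG}]\le(1-1/e+3/n)\mathrm{OPT}$ on some uniform instance with $n$ bidders of budget 1.*

*Proof.* Take $N=n$, $B=1$ and price $1/(n(k+1))$. Perform regular steps with random retirements, and then the final step. Giving each regular batch to the bidder retired after it shows that $\mathrm{OPT}=n$. The late keywords have total price at most 1, and every $y_a\le B$. By Lemma 7, the expected profit is at most $\Gamma n+3$. □

The next theorem is our main lower bound.

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for $0<\eta\le1$, $n\ge C\eta^{-10}$ and $k\le(1-\eta)n$. Every deterministic algorithm with a buffer of size $k$ has*

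$$\mathrm{ALG}\le\Bigl(1-\frac1e-\frac{\eta^9}{C}\Bigr)\mathrm{OPT}$$

*on some uniform instance with $n$ bidders in which no bid exceeds the smallest budget. In particular, a deterministic $e/(e-1)$-competitive algorithm needs $k\ge n-O(n^{9/10})$.*

The idea is to attach many small bidders to a triangular instance on a few large ones. A nearly optimal algorithm has almost no slack on the triangular instance, and this forces it to spend the small budgets at a prescribed rate. When about $\delta$ of each small budget remains, it can afford to miss only about $\delta^2/2$ per bidder. We then send keywords of price 1, and the short buffer makes it miss $\Omega(\eta\delta)$ per bidder.

*Parameters.* Let $T=\lceil C_0\eta^{-3}\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants hidden in $O(\cdot)$ below do not depend on $C_0$. Let $A=T^3$ and $N=\lceil eA\rceil$, so that $A=\lfloor N/e\rfloor$ and $N\le3T^3$.

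There are $s=n-N$ *small* bidders with budget 1, and $N$ large bidders with budget $B=s/T$. If $C$ is large enough in terms of $C_0$, then $N\le\eta n/2$. Hence

$$s-k\ge\eta s/2\qquad\text{and}\qquad s\ge T.$$

Batch keywords have price $T^{-5}$. Every retirement removes an active large bidder of least load, with ties broken by index.

For $0\le t\le T$, let $z_t=e^{t/T-1}$ and $a_t=\lfloor A/z_t\rfloor$. Then $a_0\le N$, $a_T=A$, and $a_t-a_{t+1}\ge A/T-1>T$. For $t<T$ we also have

$$A/a=z_t+O(T^{-2})\qquad\text{whenever }a_t-T<a\le a_t.\tag{5}$$

*The base input.* This consists of regular steps and the final step, with one change. For $t=1,\dots,T-1$, when $a_t$ large bidders are active, the next $T$ regular steps are replaced by *burst $t$*. The burst is one batch of weight $s=TB$, wanted by the active large bidders and by all small bidders, followed by $T$ retirements.

Run the algorithm on the base input. For a small bidder $i$, let $r_i(t)$ be its unspent budget after burst $t$, that is, the positive part of 1 minus its load. Put $R_0=s$, $G_0=0$ and

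$$R_t=\sum_ir_i(t),\qquad v_t=R_{t-1}-R_t,\qquad G_t=\sum_{u=1}^tz_uv_u-s(z_t-z_0).$$

*Branches.* A *branch* is specified by a time $1\le t<T$, a set $I$ of small bidders, and a *tail*. The tail is a sequence of $|I|$ keywords of price 1 that are wanted only by bidders in $I$ and can be perfectly matched to $I$. The branch proceeds as follows.

1. Follow the base input through the batch of burst $t$.
2. Send the tail.
3. Perform $\lfloor|I|/B\rfloor$ retirements.
4. Finish with regular steps and the final step, with no further bursts.

Since the algorithm is deterministic, it behaves in part 1 exactly as on the base input.

On every branch, $\mathrm{OPT}=NB+s$, because all budgets can be exhausted. The tail exhausts the budgets in $I$. Burst $t$ exhausts those of the other small bidders, and leaves weight $|I|$ for the bidders retired in part 3. Every other batch goes to the bidders retired right after it or, in the final step, to the survivors.

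**Lemma 10.** *On a branch, let $J$ be the set of bidders in $I$ that receive no tail keyword that they want. Then*

$$\mathrm{ALG}-\Gamma\cdot\mathrm{OPT}\le G_t-(1-z_t)|I|+\sum_{i\in I\setminus J}r_i(t)+O(s/T).$$

*Proof.* There are $O(T^3)$ batches and $k\le s$, so the late keywords have total price $O(s/T)$. Delete them. The small bidders then pay at most $\sum_{u\le t}v_u+\sum_{i\in I\setminus J}r_i(t)$.

For the large bidders, we split the sum in (4) among the events of the branch. While $a$ bidders are active, a batch that puts load $y$ on the large bidders contributes $y(1-A/a)$, and a retirement contributes $-B(1-A/a)$. A regular step thus contributes at most 0.

Burst $u$ puts load at most $s-v_u$ on the large bidders. By (5), for $u<t$ the burst and its $T$ retirements contribute at most $-v_u(1-z_u)+O(s/T^2)$. Burst $t$ and the retirements of part 3 contribute at most $(s-v_t-|I|)(1-z_t)+O(s/T)$. Adding up,

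$$\mathrm{ALG}\le\Gamma NB+\sum_{u\le t}z_uv_u+(s-|I|)(1-z_t)+\sum_{i\in I\setminus J}r_i(t)+O(s/T).$$

Now subtract $\Gamma\cdot\mathrm{OPT}=\Gamma NB+(1-z_0)s$. □

The next lemma is where the shortage of buffer space is used.

**Lemma 11.** *For every $1\le t<T$ there is a branch at time $t$ in which $I$ consists of all small bidders and $|J|\ge q$, where $q=\lfloor(s-k)/2\rfloor$.*

*Proof.* Begin the tail with $s-q$ keywords wanted by all small bidders. At least $s-q-k\ge q$ of them have then been allocated or discarded. Choose $q$ of these, and choose a set $Q$ of $q$ small bidders that contains every small bidder that received a chosen keyword. Complete the tail with one keyword for each member of $Q$, wanted by that bidder alone.

The tail has a perfect matching to $I$. However, only $s-2q$ of its keywords can serve the $s-q$ small bidders outside $Q$ in the algorithm's allocation. □

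*Proof of Theorem 9.* We show that some branch has $\mathrm{ALG}<\Gamma\cdot\mathrm{OPT}-s/T$. Since $\mathrm{OPT}=NB+s\le4T^2s$, that branch has $\mathrm{ALG}\le(\Gamma-\frac1{4T^3})\mathrm{OPT}$, as required.

Suppose that there is no such branch. By Lemma 10, every branch then satisfies

$$(1-z_t)|I|-\sum_{i\in I\setminus J}r_i(t)\le G_t+O(s/T).\tag{6}$$

We apply (6) to three kinds of branches.

*Step 1: the total spending keeps pace with $t$.* Taking $I=\emptyset$ gives $G_t\ge-O(s/T)$ for all $t<T$. By definition,

$$G_u-G_{u-1}=z_u\bigl(v_u-s(1-e^{-1/T})\bigr).$$

Dividing by $z_u$ and summing by parts yields

$$s-R_t=ts(1-e^{-1/T})+\frac{G_t}{z_t}+\sum_{u=1}^{t-1}\Bigl(\frac1{z_u}-\frac1{z_{u+1}}\Bigr)G_u.\tag{7}$$

The first term on the right is $st/T-O(s/T)$. The coefficients of $G_1,\dots,G_t$ are each at least $1/T$, and their sum is $1/z_1\le e$. So the negative values among the $G_u$ contribute at least $-O(s/T)$ in total, and

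$$R_t\le s(1-t/T)+O(s/T).\tag{8}$$

Applying (7) with $t=T-1$ and using $R_{T-1}\ge0$, we also obtain

$$\sum_{u=1}^{T-1}\max(G_u,0)=O(s).$$

At least $\eta T/64$ indices $t$ satisfy $\eta/32\le1-t/T\le\eta/16$. We can therefore fix one of them with $G_t\le O(s/(\eta T))$. Write $\delta=1-t/T$ and $\lambda=1-z_t=1-e^{-\delta}$. Then $\lambda\ge\delta-\delta^2/2\ge\delta/2$.

*Step 2: few small bidders are nearly exhausted.* Let $H$ be the set of small bidders with $r_i(t)<\lambda/2$. Take $I=H$, with a tail in which each member of $H$ has a keyword wanted by it alone. Then (6) gives

$$|H|\lambda/2\le O\bigl(s/(\eta T)\bigr).\tag{9}$$

*Step 3: too much of the remaining budget is missed.* Take the branch of Lemma 11. It has $\sum_{i\in J}r_i(t)\ge(q-|H|)\lambda/2$, so (6) gives

$$\lambda s-R_t+(q-|H|)\lambda/2\le O\bigl(s/(\eta T)\bigr).$$

By (8), $\lambda s-R_t\ge-s\delta^2/2-O(s/T)$. Since $q\ge\eta s/4-1$ and $s\ge T$, we have $q\lambda/2\ge\eta\delta s/16-O(s/T)$. Using (9) and dividing by $s$, we get

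$$\frac{\eta\delta}{16}-\frac{\delta^2}{2}\le O\Bigl(\frac1{\eta T}\Bigr)\le O\Bigl(\frac{\eta^2}{C_0}\Bigr).$$

The left side is at least $\eta\delta/32\ge\eta^2/1024$. This is a contradiction when $C_0$ is large enough.

The last sentence of the theorem follows by taking $\eta=(C/n)^{1/10}$ for $n\ge C$. □

The adversary above reacts to the algorithm's choices, so the proof does not apply to randomized algorithms. For those we use the following known result.

**Theorem 12 ([7, Sections 2 and 3]).** *There are $\varepsilon>0$, integers $n_0$ and $m$, and a distribution over sequences of $m$ keywords for $n_0$ bidders of budget 1, with the following properties. All the sequences have the same optimum $\mathrm{OPT}_0>0$, and every online algorithm without a buffer has expected profit at most $(1-1/e-\varepsilon)\mathrm{OPT}_0$.*

**Theorem 13.** *There is a constant $\gamma>0$ such that, for $n\ge n_0$ and $k\le\gamma n$, every randomized algorithm with a buffer of size $k$ has $\mathbb E[\mathrm{ALG}]\le(1-1/e-\varepsilon/2)\mathrm{OPT}$ on some instance with $n$ bidders.*

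*Proof.* Draw $r=\lfloor n/n_0\rfloor\ge n/(2n_0)$ independent instances from Theorem 12, on disjoint sets of bidders. Any remaining bidders bid 0. Present the instances in $m$ rounds, each containing the next keyword of every instance. Then $\mathrm{OPT}=r\,\mathrm{OPT}_0$.

At most $km$ keywords are still in the buffer at the end of their own round, and each is worth at most 1. Treat these keywords as discarded. The decisions on any one instance then form a randomized online algorithm without a buffer, with the other instances serving as part of its randomness. Hence

$$\mathbb E[\mathrm{ALG}]\le(1-1/e-\varepsilon)\mathrm{OPT}+km.$$

For $\gamma=\varepsilon\,\mathrm{OPT}_0/(4n_0m)$, we have $km\le\varepsilon\,\mathrm{OPT}/2$. □
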